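\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Finite-Step Convergence of Extended RSDFO on Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present a short proof of the theorem of Fong and Ti\v no that Extended Riemannian Stochastic Derivative-Free Optimization (Extended RSDFO) needs only finitely many iterations to converge on a compact connected Riemannian manifold.

The proof is one application of the definition of compactness. The interiors of the explored regions cover the closure of the set of all search centroids, so one of them contains every centroid, and there the algorithm must stop. No subsequence, separation estimate or packing bound is needed, and the search radii need not be bounded away from zero.

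Two examples on the circle show that the theorem fails without the conventions under which it was originally proved.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This paper concerns the black-box problem
\begin{align*}
\max_{x\in M} f(x) \quad ,
\end{align*}
where the search space $M$ is a compact connected Riemannian manifold. Fong and Ti\v no \cite{FT} introduced Extended RSDFO for such problems. The algorithm maintains a population of geodesic balls, adds new ones along the boundary of the region explored so far, and retains the fittest. Their main convergence result \cite[Theorem 8.1]{FT} says that the best retained expected fitness reaches its optimal value $E^*$ after finitely many iterations.\footnote{All numbering and comparisons refer to \cite{FT}. We have not consulted the authors' later monograph \cite{FTbook}.}

The substance of the theorem is that exploration comes to an end. The literature establishes termination of such procedures in two ways.

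The first is sequential, and is the one taken in \cite{FT}. One builds an infinite sequence of exploration points, extracts a convergent subsequence, and uses the triangle inequality to find two terms closer than the smallest search radius. The later term is then interior to the explored region, which is contradictory unless that region is all of $M$.

The second is the packing argument for greedy coverings and $\varepsilon$-nets, see for instance \cite[Lemma 2.2]{RV} and \cite[Section 4.1]{DDLPT}. One shows that the iterations give rise to pairwise disjoint sets of a definite size, usually balls of half the radius, and bounds how many of these fit in the space. The informal outline in \cite[Section 8]{FT} lies between the two approaches: it observes that the exploration points are uniformly separated and so cannot accumulate.

Both approaches compare iterations in pairs, at a scale fixed in advance. We show that neither the comparison nor the scale is needed. The explored regions themselves form an increasing cover, and it is enough to apply compactness to the right set, namely the \textit{closure of the set of all centroids}. This gives the whole theorem in a few lines (Theorem \ref{thm:conv}), under a weaker assumption on the radii, and without using any result of \cite{FT}.

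The overall plan, exhaustion of $M$ followed by elitist selection, is that of \cite{FT}, as is the use of connectedness. The elitist step is standard in evolutionary computation \cite{Rudolph}. Covering the closure of a set by the neighbourhoods assigned to its points is a known device in general topology, see Gruenhage \cite[Lemma 2.0]{Gruenhage}. Our contribution is to observe that this device replaces the metric part of the convergence proof.

The paper proceeds as follows.

In Section \ref{sec:prelim}, we isolate the one property of geodesic balls that the proof uses.

In Section \ref{sec:alg}, we recall the algorithm.

In Section \ref{sec:conv}, we state and prove the theorem.

In Section \ref{sec:examples}, we examine two conventions of the original proof: that the radii do not degenerate, and that $E^*$ is the optimum over the accumulated balls. We show that the statement is false if either is dropped.

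\section{Preliminaries from Riemannian geometry}
\label{sec:prelim}

Let $(M,g)$ be a compact connected Riemannian manifold, with distance $d$ and injectivity radius $\inj(x)$ at $x\in M$. Each point $x$ is given a \textbf{search radius} $0<j_x\leq\inj(x)$, and with it a closed \textbf{geodesic ball}
\begin{align*}
B_x := \left\{\exp_x(v) \,\middle|\, v\in T_xM,\ \|v\|\leq j_x\right\} = \left\{z\in M \,\middle|\, d(x,z)\leq j_x\right\} \quad .
\end{align*}
The two sets agree because any two points of $M$ are joined by a minimizing geodesic \cite[Chapter 6]{Lee}. In particular, $z\in\inte B_x$ whenever $d(x,z)<j_x$.

\begin{definition}
\label{def:radii}
The radii are \textbf{non-degenerate at} $z\in M$ if $z\in\inte B_x$ for all $x$ in some neighbourhood of $z$. They are \textbf{non-degenerate} if this holds at every $z\in M$.\footnote{In the terminology of \cite{Gruenhage}, the relation $z\in\inte B_x$ between $z$ and $x$ is \textit{nearly good}.}
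\end{definition}

The proof in \cite{FT} takes $j_M:=\inf_{x\in M}j_x$ to be positive. Such radii are non-degenerate: use the neighbourhood $\{x \mid d(x,z)<j_M\}$. This includes the choice $j_x=\epsilon_b\cdot\inj(x)$ with $0<\epsilon_b\leq1$ made in the experiments of \cite{FT}, since $\inf_x\inj(x)>0$ on a compact manifold \cite[Chapter 6]{Lee}.

\section{Extended RSDFO}
\label{sec:alg}

In this section we recall what we need of \cite[Algorithm 3]{FT}. As there, the objective function $f$ is positive and attains its maximum at a point $x^*\in M$.

A \textbf{component} $\alpha$ consists of a \textbf{centroid} $x_\alpha\in M$ and a probability density $p(\cdot\vert\theta^\alpha)$ supported in $B_{x_\alpha}$. Its \textbf{expected fitness} is
\begin{align*}
E_\alpha := \int_{B_{x_\alpha}} f(x)\,p(x\vert\theta^\alpha)\,dx \quad .
\end{align*}

\subsection{Evolutionary Step}

A run starts from a finite nonempty set $\Lambda^0$ of components. Iteration $k\geq0$ turns $\Lambda^k$ into $\Lambda^{k+1}$ in two parts:
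\begin{enumerate}
\item \textbf{Generation.} Finitely many new components are produced, by steps of a local optimizer (the RSDFO core) and by exploration. Together with the old ones they form the interim set $\hat\Lambda^{k+1}\supseteq\Lambda^k$.
\item \textbf{Culling.} The $N_{cull}\geq1$ members of $\hat\Lambda^{k+1}$ of largest expected fitness, or all members if there are fewer, are retained as $\Lambda^{k+1}$.
\end{enumerate}
The core and the mixture coefficients of \cite{FT} affect only which new components are drawn. Our argument applies to each run separately, so they can be arbitrary.

\subsection{Explored Region and Termination Criterion}

After $k$ iterations, the \textbf{accumulated components} (discarded ones included) and the \textbf{explored region} are
\begin{align*}
\Lambda_A^k := \Lambda^0\cup\hat\Lambda^1\cup\cdots\cup\hat\Lambda^k \quad , \qquad
W^k := \bigcup_{\alpha\in\Lambda_A^k} B_{x_\alpha} \quad .
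\end{align*}
Both increase with $k$. As in the proof of \cite[Theorem 8.1]{FT}, iteration $k$ \textbf{generates an exploration point} if some member of $\hat\Lambda^{k+1}$ has its centroid on the boundary $\partial W^k$.

The termination criterion is also the one used for that theorem: the run stops at the first $k$ with $\partial W^k=\emptyset$. From then on $\Lambda^k$, $\Lambda_A^k$ and $W^k$ are kept constant.

\section{Convergence on Compact Connected Riemannian Manifolds}
\label{sec:conv}

In this section we prove the convergence theorem. If we knew that the open sets $\inte W^k$ cover $M$, compactness would end the argument at once, but that is essentially what has to be shown. What is immediate is that they cover the closure of the set of centroids. This is enough, because a run that continues must place a centroid outside $\inte W^k$.

\subsection{Statement and Proof}

\begin{definition}
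\label{def:conv}
The \textbf{optimal expected fitness} of a run is
\begin{align*}
E^* := \sup\Big\{E_\alpha \,\Big|\, \alpha\in\bigcup_{k\geq0}\Lambda_A^k\Big\} \quad .
\end{align*}
The run \textbf{converges globally eventually} if $\max_{\alpha\in\Lambda^k}E_\alpha\to E^*$ as $k\to\infty$.
\end{definition}

This is the value identified with $E^*$ in the last display of the proof of \cite[Theorem 8.1]{FT}. Section \ref{sec:cover} discusses the other possible reading.

\begin{theorem}[Fong and Ti\v no, when $j_M>0$]
\label{thm:conv}
Let $M$ be a compact connected Riemannian manifold with non-degenerate search radii, for instance with $j_M>0$. Consider a run of Extended RSDFO in which iteration $k$ generates an exploration point whenever $\partial W^k\neq\emptyset$. Then there is an integer $N>0$ such that $W^N=M$ and
\begin{align*}
\max_{\alpha\in\Lambda^N}E_\alpha = \lim_{k\to\infty}\,\max_{\alpha\in\Lambda^k}E_\alpha = E^* \quad .
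\end{align*}
\end{theorem}

\begin{proof}
Let $X$ be the set of all centroids that ever occur in the run. A point $z\in\overline{X}$ has centroids arbitrarily near it, so non-degeneracy gives $z\in\inte B_x$ for some $x\in X$. The increasing open sets $\inte W^k$ therefore cover the compact set $\overline X$, and so
\begin{align*}
X\subseteq\inte W^N \quad \text{for some } N>0 \quad .
\end{align*}
Thus no centroid ever lies on $\partial W^N$, and the hypothesis forces $\partial W^N=\emptyset$. Hence the run has stopped, and the nonempty set $W^N$ equals $M$ by connectedness.

A fittest member of $\Lambda_A^k$ can always be found in $\Lambda^k$, by induction on $k$: the best component so far enters the interim set along with all new components, and culling retains a best of these. So $\max_{\alpha\in\Lambda^k}E_\alpha=\max_{\alpha\in\Lambda_A^k}E_\alpha$. For $k\geq N$ the set $\Lambda_A^k$ contains every component of the run, and this maximum is $E^*$.
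\end{proof}

\subsection{Discussion}

The proof does not mention the distance function. It holds word for word on any compact connected topological space, for any sets $B_x$ satisfying Definition \ref{def:radii}. Like the original theorem, it gives no numerical bound on $N$. When $j_M>0$ and such a bound is wanted, the packing argument supplies one.

\begin{remark}
For the elitist step, the original proof refers to \cite[Proposition 6.1]{FT}, on monotonicity of the expected fitness of the whole mixture. With the coefficients of \cite{FT} that quantity is $\sum_\alpha E_\alpha^2/\sum_\alpha E_\alpha$, and culling does not make it monotone: improving the retained values from $(10,1)$ to $(10,2)$ lowers it from $101/11$ to $104/12$. The theorem is unaffected, since only the maximum is needed.
\end{remark}

The equality $W^N=M$ is what makes the convergence global. It lets us compare $E^*$ with the true maximum, and hence with the expected fitness of any density on $M$, whether or not the run has visited it.

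\begin{corollary}
\label{cor:gap}
In the setting of Theorem \ref{thm:conv}, let $J:=\sup_{x\in M}j_x$. Then
\begin{align*}
\inf\left\{f(x) \,\middle|\, d(x,x^*)\leq2J\right\} \;\leq\; E^* \;\leq\; f(x^*) \quad .
\end{align*}
In particular $f(x^*)-E^*\leq2LJ$ if $f$ is $L$-Lipschitz.
\end{corollary}

\begin{proof}
Every $E_\alpha$ is an average of $f$ over $B_{x_\alpha}$, which gives the upper bound. Since $W^N=M$, some accumulated ball contains $x^*$. All points of that ball are within $2J$ of $x^*$, which gives the lower bound.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section we show that Definitions \ref{def:radii} and \ref{def:conv} cannot simply be removed from the statement. Nothing here is used in the proof above.

Both examples take $M=\mathbb{R}/2\pi\mathbb{Z}$ and $f(x)=2+\cos x$. Each component carries the uniform density on its arc, as allowed in \cite[Section 7]{FT}, so a component centred at $x$ has expected fitness
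\begin{align*}
E(x)=2+\frac{\sin j_x}{j_x}\cos x<3 \quad .
\end{align*}
The run starts from the single centroid $\pi$ and generates an exploration point whenever the boundary is nonempty. A step of the core draws finitely many uniform samples from the current arc and moves to the fittest one.

\subsection{On the Search Radii}

\begin{example}
For $c>0$, put $j_0=1$ and $j_x=\min\{1,c\cdot d(x,0)\}$ for $x\neq0$. Then $0<j_x\leq\inj(x)=\pi$, but $j_M=0$. At each $z\neq0$ the radii are continuous and positive, hence non-degenerate.

If $c=2$, then $d(x,0)<j_x$ whenever $d(x,0)<1$, so the radii are non-degenerate at $0$ too. Theorem \ref{thm:conv} applies, although the assumption $j_M>0$ of the original proof fails.

If $c=\frac12$, then $0\notin B_x$ for all $x\neq0$. Every new centroid lies in the ball of an earlier one, so by induction $0\notin W^k$ for all $k$. As $M$ is connected, $\partial W^k$ is never empty and the run never stops. The proof of Theorem \ref{thm:conv} uses non-degeneracy only at points of $\overline X$, so we must have $0\in\overline X$. Since $E(x)\to3$ as $x\to0$ with $x\neq0$, we get $E^*=3$, a value attained by no component. The theorem is therefore false under the sole condition $0<j_x\leq\inj(x)$.
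\end{example}

\subsection{On the Optimal Value}
\label{sec:cover}

The text preceding \cite[Theorem 8.1]{FT} introduces $E^*$ using a fixed cover of $M$ by geodesic balls in addition to the accumulated ones. It could be read as requiring $E^*$ to dominate every ball of an arbitrarily prescribed cover, visited or not. The original proof does not establish this, and it is false.

\begin{example}
Let $j_x=1$ for all $x$, and prescribe the cover by the arcs centred at $0,1,\ldots,6$. The function $E(x)=2+\sin(1)\cos x$ is maximal only at $x=0$.

Let $D$ be the image of $\mathbb{Z}$ in $M$. The initial centroid is outside $D$ because $\pi$ is irrational. An exploration point has the form $x\pm1$ for an earlier centroid $x$, so it is outside $D$ if $x$ is. A step of the core lands in the countable set $D$ with probability zero. Almost surely, then, no centroid equals $0$. The run has finitely many components by Theorem \ref{thm:conv}, so almost surely
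\begin{align*}
\lim_{k\to\infty}\,\max_{\alpha\in\Lambda^k}E_\alpha<E(0) \quad .
\end{align*}
\end{example}

A prescribed ball can thus be fitter than every visited one. Corollary \ref{cor:gap} bounds the amount by which this can happen.

\section{Conclusion}

We have revisited the convergence theorem for Extended RSDFO, with the following outcome:
\begin{enumerate}
\item \textbf{A direct proof:} Compactness of the closure of the set of centroids yields termination in one step. Connectedness and elitist selection give the rest.
\item \textbf{A weaker assumption:} The uniform lower bound on the radii can be replaced by the local condition of Definition \ref{def:radii}, but it cannot be omitted altogether.
\item \textbf{The value attained:} The algorithm finds the best ball of the finite cover of $M$ that it constructs. For an $L$-Lipschitz objective function, this value is within $2LJ$ of the true maximum.
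\end{enumerate}

\end{document}
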